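# On the Iteration Complexity of Convex Concave Saddle Point Problems after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods need $\Omega(K\ln(1/\epsilon))$ iterations for strongly convex and strongly concave saddle point problems, where $K^2=\frac{L_x}{\mu_x}+\frac{L_{xy}^2}{\mu_x\mu_y}+\frac{L_y}{\mu_y}$. We ask what remains of this bound when the matrices of a problem on $\mathbb R^n\times\mathbb R^n$ are preprocessed and $S=Bn^2$ bits are kept. Arithmetic is exact, and computation is not charged.

For quadratic problems, we determine the optimal complexity of linear span methods that apply one positive definite preconditioner to the dual function. If the dual condition number is at most $\kappa$, this complexity is $\exp\big((1+o(1))\sqrt{\log_2\kappa/(2B)}\big)\ln(1/\epsilon)$, as $\kappa\to\infty$ with $(\ln\ln\kappa)^2/\ln\kappa\ll B\ll\ln\kappa/(\ln\ln\kappa)^2$ and $n$ sufficiently large. Thus a vanishing fraction of a bit per matrix entry beats every fixed power of the condition number.

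For bilinearly coupled problems with arbitrary smooth, strongly convex separable terms, in large dimension, $o(n^2)$ bits about the coupling matrix alone reduce the gradient complexity to $\big(\sqrt{L_x/\mu_x}+\sqrt{L_y/\mu_y}\big)K^{o(1)}\ln(1/\epsilon)$. In the other direction, for large $K$ and $n$ and for $\epsilon\le K^{-3}$, every randomized algorithm still needs $\Omega(K\ln(1/\epsilon))$ gradients if $S\le cn^2/(K^4\ln(1/\epsilon))$.

## 1 Introduction

This paper asks how much an algorithm must know in advance about the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}F(x,y)$$
in order to beat the known lower bound on its iteration complexity. We use the following problem classes.

**Definition 1.1 (Problem class $\mathcal F$).** The function $F$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The gradient $\nabla_xF$ is $L_x$-Lipschitz in $x$, the gradient $\nabla_yF$ is $L_y$-Lipschitz in $y$, and each is $L_{xy}$-Lipschitz in the other variable.

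**Definition 1.2 (Bilinear and quadratic problems).** A function $F\in\mathcal F$ is *bilinearly coupled* if $F(x,y)=f(x)+x^\top Ay-g(y)$. It is *quadratic* if
$$F(x,y)=\tfrac12x^\top H_xx+x^\top Ay-\tfrac12y^\top H_yy+a^\top x+b^\top y. \tag{1.1}$$

Set
$$\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad K=\sqrt{\kappa_x+\kappa_{xy}^2+\kappa_y}.$$
We rescale $x$ and $y$ so that $\mu_x=\mu_y=1$. For $0<\epsilon\le1/2$, a point $z=(x,y)$ is *$\epsilon$-accurate* if $\|z-z^*\|\le\epsilon\|z^*\|$, where $z^*$ is the saddle point. The letters $c$ and $C$ denote positive absolute constants.

Zhang, Hong and Zhang [1] proved the lower bound $\Omega(K\ln(1/\epsilon))$ for first-order methods and identified $\kappa_{xy}$ as the price of coupling. Their worst-case instance is an explicit quadratic function. It is hard because the algorithm is either confined to a span of gradients or ignorant of the basis in which the matrices are written. In many applications, however, the matrices are available long before the other data, and a preconditioner is built from them [2, 3]. The lower bound does not cover such methods. Indeed, $O(n^2\ln K)$ bits describe an approximate inverse of the Hessian, after which the iteration count has no polynomial dependence on $K$.

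We study the range between these extremes. An offline phase sees the matrices and keeps $S=Bn^2$ bits. An online phase then solves the problem using these bits and an oracle. Our main result concerns linear span methods that apply one positive definite preconditioner to the dual function of (1.1). With $\kappa=\kappa_y+\kappa_{xy}^2$, their optimal worst-case iteration complexity is
$$\exp\big((1+o(1))\,\tau\big)\cdot\ln\frac1\epsilon,\qquad\text{where}\qquad \tau=\sqrt{\frac{\log_2\kappa}{2B}}. \tag{1.2}$$
This holds as $\kappa\to\infty$, provided that
$$\frac{B\ln\kappa}{(\ln\ln\kappa)^2}\to\infty,\qquad \frac{B(\ln\ln\kappa)^2}{\ln\kappa}\to0,\qquad n\ge e^{\tau}\ln\frac1\epsilon. \tag{1.3}$$
We prove both directions, including the constant in the exponent. For example, one bit per entry replaces $\sqrt\kappa$ by $\exp\big((1+o(1))\sqrt{\frac12\log_2\kappa}\big)$. The preconditioners that attain (1.2) change the condition number by a factor of at most $e^2$. They work by gathering the spectrum into many narrow clusters.

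As an application, consider bilinearly coupled problems in which only $A$ is preprocessed, while $f$ and $g$ are unknown and need not be quadratic. For $K\ge3$, $1/\ln K\le B\le1$ and $n\ge(8\ln K)^4$, we obtain the gradient complexity
$$\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}\big)\cdot\exp\Big(C\sqrt{\ln K/B}\Big)\cdot\ln\frac1\epsilon .$$
If $B\to0$ and $B\ln K\to\infty$, the coupling therefore costs only a factor $K^{o(1)}$.

Some multiple of $n^2$ bits is necessary for any substantial gain. For large $K$ and $n$ and for $\epsilon\le K^{-3}$, we show that the bound of [1] holds for all randomized algorithms when $S\le cn^2/(K^4\ln(1/\epsilon))$.

Without preprocessing, the complexity is now well understood. The coupling term was also found by Ibrahim et al. [4]. For bilinear coupling, the bound of [1] is attained up to logarithmic factors in [5, 6]. Podlipnova et al. [7] determined the complexity for nonlinear coupling. Lower bounds for randomized linear system solvers appear in [8, 9, 10]. These bounds charge for every product used to construct a preconditioner, so they do not apply to our model. The space lower bounds of [11] concern one pass over the data, with no later oracle access.

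The benefit of clustered spectra is classical [12], and ideal saddle point preconditioners with few distinct eigenvalues are given in [13]. The closest predecessor of our polynomial construction is the work of Kelner et al. [14] on spectra with separated scales. A different tradeoff between stored data and matrix products arises in block Krylov inversion [15], whose growth in required precision is studied in [16]. We know of no earlier result that determines the best convergence rate for a given number of stored bits. Our proofs use several classical ideas: Shannon's random covering argument, eigenvalue repulsion, Harish-Chandra's symmetry of spherical functions, and Fekete's estimate of Vandermonde determinants.

**Organization.** Section 2 defines the algorithm classes. Section 3 constructs the worst-case instance and proves the lower bound in (1.2). Section 4 proves its tightness and derives the gradient complexity bounds. Section 5 treats general algorithms, and Section 6 concludes. The longer proofs are in the appendices.

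## 2 The algorithm classes

### 2.1 The dual function and the dual gap

For problem (1.1), the dual function $\Psi(y)=\min_xF(x,y)$ satisfies
$$\Psi(y^*)-\Psi(y)=\tfrac12(y-y^*)^\top M(y-y^*),\qquad M=H_y+A^\top H_x^{-1}A .$$
The matrix $M$ belongs to $\mathcal M_\kappa=\{M:I\preceq M\preceq\kappa I\}$, where $\kappa=\kappa_y+\kappa_{xy}^2$. Every member of $\mathcal M_\kappa$ occurs. To see this, put $\theta=(\kappa_y-1)/(\kappa-1)$ and take
$$H_x=I,\qquad H_y=I+\theta(M-I),\qquad A=\big((1-\theta)(M-I)\big)^{1/2}.$$
The same discussion applies to the primal function, with $\kappa=\kappa_x+\kappa_{xy}^2$. We write
$$\ell=\ln\kappa,\qquad \beta=B\ln2,\qquad\text{so that}\qquad 2^S=e^{\beta n^2},\qquad \tau=\sqrt{\ell/(2\beta)}.$$

### 2.2 Preconditioned algorithm class

**Definition 2.1 (Preconditioned algorithm class).** An algorithm has a catalogue $\mathcal P$ of at most $2^S$ symmetric positive definite matrices. It selects $P\in\mathcal P$ as an arbitrary function of $(H_x,A,H_y)$. Given $(a,b)$, it generates $y^0=0$ and
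$$y^k\in\mathrm{Span}\{P\nabla\Psi(y^0),\dots,P\nabla\Psi(y^{k-1})\}.$$

The matrices in $\mathcal P$ need not have any structure. The class includes the preconditioned Uzawa method, its accelerated versions, and preconditioned conjugate gradients (PCG) on the Schur complement. If $H_x=I$, as in the proximal worst-case instance of [1], one evaluation of $\nabla\Psi$ costs two gradients of $F$. In general, the class grants the inner minimization for free.

Let $\xi(P,M)$ be the vector of logarithms of the eigenvalues of $PM$, in decreasing order. Let $t_\epsilon(P,M)$ be the least degree of a real polynomial $p$ such that
$$p(0)=1,\qquad |p(e^{\xi_j})|\le\epsilon\quad\text{for all }j. \tag{2.1}$$

**Lemma 2.2.** Fix $P$ and $M$. In the worst case over $b$, exactly $t_\epsilon(P,M)$ iterations are needed to reduce the dual gap by the factor $\epsilon^2$. PCG attains this number.

*Proof.* This is a standard fact [17]. The iterates satisfy $y^k-y^*=p(PM)(y^0-y^*)$ with $\deg p\le k$ and $p(0)=1$. The ratio of the gaps is $\sum_jw_jp(e^{\xi_j})^2$, where $w$ ranges over the probability simplex as $b$ varies. PCG minimizes this ratio over $p$. By the minimax theorem, the maximum over $w$ of this minimum is $\min_p\max_jp(e^{\xi_j})^2$. ∎

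The optimal complexity of the class is therefore
$$T(n,\kappa,S,\epsilon)=\min_{|\mathcal P|\le2^S}\ \max_{M\in\mathcal M_\kappa}\ \min_{P\in\mathcal P}\ t_\epsilon(P,M).$$

### 2.3 General algorithm class without linear span structure

**Definition 2.3 (General algorithm class).** An offline map sends $(H_x,A,H_y)$ to a string of $S$ bits. For a nonquadratic bilinearly coupled problem, this map sees only $A$. An online algorithm reads the string, evaluates $\nabla F$ at arbitrary adaptively chosen points, and returns an arbitrary point. It may be randomized. All maps are measurable, and working memory and computation are unrestricted.

### 2.4 An invariant measure

The measure $d\omega=(\det Y)^{-(n+1)/2}dY$ on positive definite matrices is invariant under $Y\mapsto XYX^\top$ for invertible $X$. In the coordinates $Y=Q\,\mathrm{diag}(e^{\xi})Q^\top$, with $Q\in O(n)$ and $\xi\in\mathbb R^n$, it is a constant multiple of $J(\xi)\,d\xi\,dQ$. Here $dQ$ is Haar measure and
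$$J(\xi)=\prod_{i<j}\sinh\frac{|\xi_i-\xi_j|}{2};$$
see [18, Theorem 3.2.17].

Let $\mathbb B(Y,r)=\{Y':e^{-r}Y\preceq Y'\preceq e^rY\}$. Its measure $V(r)$ does not depend on $Y$. By the Courant–Fischer theorem, moving $M$ or $P$ within such a ball around it changes each entry of $\xi(P,M)$ by at most $r$.

The derivative of $\ln(\sinh s/s)$ is at most $1$. Hence, for $0<\theta\le1$ and $s,r>0$,
$$\sinh(\theta s)\ge\theta e^{-(1-\theta)s}\sinh s,\qquad V(\theta r)\ge\theta^{n^2}e^{-(1-\theta)rn^2/2}\,V(r). \tag{2.2}$$
The second inequality follows from the first by scaling the cube $[-r,r]^n$.

## 3 Lower bound for preconditioned algorithms

In this section and in Appendices A–C, limits are taken along an arbitrary sequence of parameters satisfying (1.3), with $\kappa\to\infty$ and $\epsilon\le1/2$. Put
$$\Lambda=\ell-2,\qquad \sigma=\sqrt{2\beta\Lambda}.$$
Then $\Lambda/\sigma=(1+o(1))\tau$, both $\sigma/\ln\Lambda$ and $\tau/\ln\Lambda$ tend to infinity, and $n$ eventually exceeds every fixed power of $\ell$.

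### 3.1 The worst-case instance

Let $\alpha_j=\Lambda(n-j)/n$ and $\Delta=\mathrm{diag}(e^{\alpha_1},\dots,e^{\alpha_n})$. Draw $U$ from Haar measure on $O(n)$. Independently, draw $E$ from the normalized restriction of $\omega$ to $\mathbb B(I,1)$. Define
$$M_0=U\Delta U^\top,\qquad M=e\,M_0^{1/2}EM_0^{1/2}\in\mathcal M_\kappa. \tag{3.1}$$

The logarithms of the eigenvalues of $M_0$ are equally spaced. A preconditioner can exploit the spectrum in two ways: it can move eigenvalues over long distances, or it can squeeze nearby eigenvalues together. We measure these effects by
$$\mathcal D(\xi)=\frac n{2\Lambda}\min_\chi\sum_j\big(\chi(\xi_j)-\alpha_j\big)^2,\qquad \mathcal E(\xi)=\sum_{i<j}\ln^+\frac1{|\xi_i-\xi_j|}.$$
The minimum is over nondecreasing $1$-Lipschitz maps $\chi:\mathbb R\to[0,\Lambda]$, so stretching the spectrum costs nothing. Let $N_h(\xi)$ be the number of pairs $i<j$ with $|\xi_i-\xi_j|\le h$.

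In the next two lemmas, $P$ is any fixed positive definite matrix and $\xi=\xi(P,M)$. Their proofs are in Appendices A and B.

**Lemma 3.1 (Large-scale distortion).** There is a random variable $Z\ge0$, depending only on $U$, such that
$$\mathbb E\,e^Z\le n!\qquad\text{and}\qquad \sqrt{\mathcal D(\xi)}\le\sqrt Z+\frac{Cn\ln\Lambda}{\sqrt\Lambda}.$$

**Lemma 3.2 (Small-scale clustering).** For an absolute constant $C_0$,
$$\mathbb E\Big[\exp\big(\mathcal E(\xi)-C_0N_2(\xi)\ln\Lambda\big)\,\Big|\,U\Big]\le e^{Cn^2/\Lambda}.$$

**Lemma 3.3 (Close pairs).** If $\mathcal D(\xi)=O(\beta n^2)$ and $h$ is fixed, then $N_h(\xi)=O(\beta n^2/\sigma)$.

*Proof.* For an optimal $\chi$, put $\zeta_j=\chi(\xi_j)-\alpha_j$. Then $\|\zeta\|^2=O(n\sigma^2)$. Every counted pair satisfies $\Lambda|i-j|/n\le h+2\max\{|\zeta_i|,|\zeta_j|\}$. Charge the pair to an index attaining this maximum. This gives
$$N_h\le\frac{2n}\Lambda\sum_j(h+2|\zeta_j|)=O(n^2\sigma/\Lambda)=O(\beta n^2/\sigma).\qquad∎$$

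Together, these estimates show that the two effects share one budget.

**Proposition 3.4.** For every catalogue with $|\mathcal P|\le e^{\beta n^2}$, there is $M\in\mathcal M_\kappa$ such that, simultaneously for all $P\in\mathcal P$, the vector $\xi=\xi(P,M)$ satisfies
$$\mathcal D(\xi)+\mathcal E(\xi)\le(1+o(1))\beta n^2. \tag{3.2}$$

*Proof.* For each $P$, let $X_P=Z+(\mathcal E-C_0N_2\ln\Lambda)_+$. Lemmas 3.1 and 3.2 give
$$\mathbb E\sum_{P\in\mathcal P}e^{X_P}\le e^{\beta n^2}\,n!\,\big(1+e^{Cn^2/\Lambda}\big)=e^{(1+o(1))\beta n^2}.$$
Some realization of (3.1) therefore has $X_P\le(1+o(1))\beta n^2$ for all $P$. Since $\ln\Lambda=o(\sigma)$, Lemma 3.1 gives $\mathcal D\le Z+o(\beta n^2)$. Lemma 3.3 then gives $N_2\ln\Lambda=o(\beta n^2)$, and (3.2) follows. ∎

### 3.2 Lower bounding the degree

The remaining step is deterministic.

**Lemma 3.5.** If a decreasing vector $\xi$ satisfies (3.2), then every polynomial satisfying (2.1) has degree at least $e^{(1-o(1))\tau}\ln(1/\epsilon)$.

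Roots placed at small eigenvalues make the polynomial large at larger eigenvalues. To make it small there again, one needs either many new roots or a narrow cluster. Narrow clusters are charged to $\mathcal E$, and long gaps in the spectrum are charged to $\mathcal D$. Appendix C makes this accounting precise. Combining Proposition 3.4 with Lemma 3.5 gives our first main result.

**Theorem 3.6.** Let $\kappa\to\infty$ and $\epsilon\le1/2$, and assume (1.3). Then the preconditioned algorithm class satisfies
$$T(n,\kappa,S,\epsilon)\ge\exp\left((1-o(1))\sqrt{\frac{\log_2\kappa}{2B}}\right)\ln\frac1\epsilon .$$

## 4 Tightness of the bound

### 4.1 Polynomials for clustered spectra

**Lemma 4.1.** Suppose that the entries of $\xi(P,M)$ are covered by intervals $[c_j-e^{-p_j},c_j]$, $1\le j\le d$, with $p_j>0$. Let $D,R>0$ satisfy $c_1\le\dots\le c_d\le c_1+D$ and $\sum_j1/p_j\le R$. Then
$$t_\epsilon(P,M)\le\big(d+\sqrt{R/D}\big)\,e^{\sqrt{DR}}\,\lceil\ln(1/\epsilon)\rceil.$$

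*Proof.* Define recursively
$$u_j=1+\sum_{i<j}m_i(c_j-c_i),\qquad m_j=\lceil u_j/p_j\rceil,$$
and let $p(\lambda)=\prod_j(1-\lambda e^{-c_j})^{m_j}$. Suppose that $\ln\lambda$ lies in the $j$th interval. Then $|1-\lambda e^{-c_j}|\le e^{-p_j}$, and $|1-\lambda e^{-c_i}|\le e^{(c_j-c_i)_+}$ for every $i$. Hence $\ln|p(\lambda)|\le u_j-1-m_jp_j\le-1$.

It remains to bound the degree. Put $s_j=m_1+\dots+m_j$ and $\rho=\sqrt{D/R}$. Then
$$\rho s_j\le\rho s_{j-1}+\frac\rho{p_j}u_j+\rho,\qquad u_{j+1}=u_j+\frac{c_{j+1}-c_j}\rho\,\rho s_j.$$
The vector $(u,\rho s)$ starts at $(1,0)$. It is dominated by the result of applying a sequence of shears and $d$ additions of norm $\rho$. A shear with parameter $v\ge0$ has norm at most $e^{v/2}$. The product of these norms is at most $\exp(\rho R/2+D/(2\rho))=e^{\sqrt{DR}}$. Thus $\rho s_d\le(1+d\rho)e^{\sqrt{DR}}$. Finally, raise $p$ to the power $\lceil\ln(1/\epsilon)\rceil$. ∎

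### 4.2 An optimal catalogue

**Theorem 4.2.** Let $\ell\ge2$, $1/\ell\le\beta\le\ell$, $n\ge\ell^4$ and $\epsilon\le1/2$. Then
$$T(n,\kappa,S,\epsilon)\le C(\ln\kappa)^3\exp\left(\sqrt{\frac{\log_2\kappa}{2B}}\right)\ln\frac1\epsilon .$$
The catalogue can be chosen inside $\mathbb B(I,1)$.

*Proof.* Put $\gamma=\beta(1-1/\ell)$ and $w=1/(6\ell^2)$.

*Step 1: a clustering map.* Partition $\mathbb R$ into half-open cells of length $w$. Given $\xi\in\mathbb R^n$, let $n_j$ be the number of its entries in the $j$th occupied cell, and set
$$p_j=\frac{2\gamma n}{n_j+1}.$$
Let $\Theta(\xi)$ be obtained by contracting the entries in each cell toward their mean by the factor $e^{-p_j}$. On each product of cells, $\Theta$ is linear and injective, and it maps that product into itself. Its Jacobian there is $\prod_je^{-p_j(n_j-1)}$.

By (2.2), a factor of $J$ belonging to a pair within cell $j$ is multiplied by at least $e^{-p_j-w/2}$. The product of the factors belonging to pairs in different cells does not decrease. Indeed, its logarithm is concave on the product of cells and invariant under permutations within cells, and $\Theta(\xi)$ is a convex combination of such permutations of $\xi$. Moreover,
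$$\sum_jp_j\left(n_j-1+\binom{n_j}2\right)\le\sum_jp_j\frac{n_j(n_j+1)}2=\gamma n^2.$$
Therefore $\Theta$ multiplies the $J(\xi)d\xi$-measure of any set by at least $e^{-(\gamma+w/4)n^2}$.

*Step 2: a random preconditioner.* Fix $M\in\mathcal M_\kappa$, and draw $P$ from normalized $\omega$ on $\mathbb B(I,1)$. Then $M^{1/2}PM^{1/2}$ has the normalized law $\omega$ on $\mathbb B(M,1)$. Call $P$ *good for $M$* if $\xi(P,M)\in\Theta(\mathbb R^n)$.

For each fixed eigenvector matrix $Q$, applying $\Theta$ to the logarithms of the eigenvalues sends $\mathbb B(M,1-w)$ into $\mathbb B(M,1)$. Step 1 and (2.2) give
$$\Pr(P\text{ is good for }M)\ge e^{-(\gamma+w/4)n^2}\frac{V(1-w)}{V(1)}\ge e^{-(\gamma+3w)n^2}.$$

*Step 3: one catalogue for all matrices.* Take a $\delta$-net of $\mathcal M_\kappa$ in operator norm, with $\delta=e^{-\gamma n}/4$. It can be chosen with at most $(3\kappa/\delta)^{n^2}\le e^{n^4}$ points. Draw $2^S$ preconditioners independently. Since $\beta-\gamma-3w\ge1/(2\ell^2)$, the probability that none is good for a given net point is at most
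$$\exp\big(-e^{n^2/(2\ell^2)}\big)\le\exp\big(-e^{n^{3/2}/2}\big)<e^{-n^4}.$$
Hence some catalogue contains a good preconditioner for every net point.

*Step 4: the degree.* For arbitrary $M$, use a preconditioner that is good for a nearest net point. The entries of $\xi(P,M)$ lie in $[-1,\ell+1]$. They are covered by $d\le13\ell^3$ intervals of lengths at most $we^{-p_j}+2\delta\le e^{-p_j}$, where we used $p_j\le\gamma n$. Also,
$$\sum_j\frac1{p_j}=\frac{n+d}{2\gamma n}\le\frac{1+13/\ell}{2\gamma}=:R.$$
Apply Lemma 4.1 with $D=\ell+3$. We have $R/D\le C$. Since $\tau\le\ell$, we also have $\sqrt{DR}\le\tau(1+C/\ell)\le\tau+C$. ∎

**Corollary 4.3 (Tightness of the bound).** Under the assumptions of Theorem 3.6, $T(n,\kappa,S,\epsilon)$ is given by (1.2).

*Proof.* Under (1.3), the assumptions of Theorem 4.2 eventually hold, and $\ln\ell=o(\tau)$. ∎

The optimal catalogue is nonconstructive. The following version gives up the optimal constant but has a simple stored form.

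**Proposition 4.4.** Let $\kappa\ge e$, $M\in\mathcal M_\kappa$, and let $d\le n$ be a positive integer. There is $X\in\mathbb R^{n\times\lceil n/d\rceil}$, with entries of $O(\ln(n\kappa))$ bits, such that
$$t_\epsilon(I+XX^\top,M)\le2d\,e^{\sqrt d}\,\lceil\ln(1/\epsilon)\rceil.$$

*Proof.* Let $r=\lceil n/d\rceil$. Order the eigenvalues of $M$ as $\lambda_1\le\dots\le\lambda_n$, with $\lambda_i=\infty$ for $i>n$. Put $\lambda_i'=\lambda_{\min\{n,r\lceil i/r\rceil\}}$. These numbers take at most $d$ values and satisfy $\lambda_i\le\lambda_i'\le\lambda_{i+r}$.

By the converse of the interlacing theorem [19], these inequalities imply that some $E\succeq0$ of rank at most $r$ gives $M+E$ the spectrum $\lambda'$. Write $M^{-1/2}EM^{-1/2}=X_0X_0^\top$. Then $(I+X_0X_0^\top)M$ has spectrum $\lambda'$, and $\|X_0\|^2\le\kappa$.

Round the entries of $X_0$ to multiples of $1/(6n\kappa^{3/2})$ to obtain $X$. Then $\|XX^\top-X_0X_0^\top\|\le1/(2\kappa)$, so the logarithms of the eigenvalues lie in at most $d$ intervals of length $1/\kappa$. Apply Lemma 4.1 with $p_j=D=\ell$ and $R=d/\ell$. ∎

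### 4.3 Consequences for gradient complexity

We now return to the ordinary gradient oracle of $F$.

**Theorem 4.5.** Let $K\ge3$, $1/\ln K\le B\le1$, $n\ge(8\ln K)^4$ and $\epsilon\le1/2$. Put $\Xi=\exp\big(C\sqrt{\ln K/B}\big)$. There are deterministic algorithms in the class of Definition 2.3 that store $Bn^2$ bits and find an $\epsilon$-accurate point using at most

1. $\Xi\ln(1/\epsilon)$ gradients, for every quadratic $F\in\mathcal F$;
2. $(\sqrt{\kappa_x}+\sqrt{\kappa_y})\,\Xi\ln(1/\epsilon)$ gradients, for every bilinearly coupled $F\in\mathcal F$, with the stored bits depending only on $A$ and the class parameters.

The proof is in Appendix D.

## 5 Lower bound for the general algorithm class

### 5.1 The worst-case instance

Let $k=\max\{\sqrt{\kappa_x},\kappa_{xy},\sqrt{\kappa_y}\}$, so that $K/\sqrt3\le k\le K$. Put $q=(k-1)/(k+1)$. For a Haar orthogonal matrix $W$, define
$$G=\frac{\sqrt{k^2-1}}2(I-W),\qquad M=I+G^\top G=\frac{(I-qW)^\top(I-qW)}{(1-q)^2}.$$
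Then $\|G\|\le k$ and $I\preceq M\preceq k^2I$.

If $k=\kappa_{xy}$, take $H_x=H_y=I$ and $A=G$. If $k=\sqrt{\kappa_y}$, take $H_x=I$, $A=0$ and $H_y=M$. The case $k=\sqrt{\kappa_x}$ is symmetric. For a unit vector $r_0$, set $a=0$ and $b=(1-q)^{-2}(I-qW)^\top r_0$. Then
$$y^*=(I-qW)^{-1}r_0,\qquad \|z^*\|^2\le y^{*\top}My^*=(1-q)^{-2}\le k^2. \tag{5.1}$$
Computing $b$ takes one product with $W^\top$. Each gradient takes at most two products with $W$ or $W^\top$.

### 5.2 Lower bounding the error

As in [8], we use rotational invariance after adaptive queries. Here we need an exponentially small exceptional probability.

**Lemma 5.1.** Let $k\ge48$. Suppose that an algorithm makes some adaptive products with $W$ and $W^\top$, and then receives an independent uniform unit vector $r_0$. It makes at most $t-1$ further products and returns $\hat y$. Assume that the total number of products is at most $n/(8k)-1$. Conditionally on the history before $r_0$ is received,
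$$\|\hat y-y^*\|\ge\tfrac14e^{-24t/k}$$
except with probability at most $Cte^{-cn/k^2}$.

The proof is in Appendix E. To account for the stored bits, we guess them and solve many independent instances. This is the direct product approach to advice lower bounds; see, for example, [20].

**Theorem 5.2.** There are absolute constants $c,C>0$ with the following property. Suppose that
$$K\ge84,\qquad \epsilon\le K^{-3},\qquad n\ge CK^2\ln\frac1\epsilon,\qquad S\le\frac{cn^2}{K^4\ln(1/\epsilon)}.$$
If an algorithm in Definition 2.3 returns an $\epsilon$-accurate point with probability at least $2/3$ for every quadratic $F\in\mathcal F$, then it uses at least $cK\ln(1/\epsilon)$ gradients in the worst case.

*Proof.* Put $t=\lfloor k\ln(1/\epsilon)/49\rfloor$ and $m=\lfloor n/(8kt)\rfloor$. Suppose that the algorithm uses at most $t/2-1$ gradients, so that a run needs at most $t-1$ products. Guess the $S$-bit string uniformly. With this guess and one matrix $W$, run the algorithm on $m$ independent vectors $r_0$, using independent random seeds. All runs succeed with probability at least $2^{-S}(2/3)^m$.

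By (5.1), a successful run has error at most $k\epsilon\le\sqrt\epsilon/4<e^{-24t/k}/4$. By Lemma 5.1 and the assumption on $n$, each run succeeds with conditional probability at most $\frac23e^{-c_1n/k^2}$, where $c_1>0$ is absolute. Consequently
$$S\ln2\ge\frac{c_1mn}{k^2}=\Omega\left(\frac{n^2}{K^4\ln(1/\epsilon)}\right).$$
This contradicts the assumption on $S$ if $c$ is small enough. ∎

## 6 Conclusion

For dual methods with one positive definite preconditioner, and in the range (1.3), we have determined the leading term in the exponent of the optimal iteration count. The upper bound shows that the polynomial dependence on the coupling in [1] can be removed from smooth bilinearly coupled problems with subquadratic storage. On the other hand, for fixed large $K$ and fixed $\epsilon\le K^{-3}$, storage of $o(n^2)$ bits leaves the lower bound of [1] in force as $n\to\infty$.

The matching lower bound does not cover several preconditioners or the general algorithm class. For that class, the storage needed to beat [1] is located only between $n^2/(K^4\ln(1/\epsilon))$ and roughly $n^2/\ln K$. Our upper bounds also rely on exact online arithmetic. Their polynomials are very large between clusters, and we make no claim of numerical stability.

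## Appendix A. Proof of Lemma 3.1

For positive definite $Y$ and orthogonal $Q$, let $d_j(Y,Q)$ be the logarithm of the $j$th pivot of $Q^\top YQ$. This pivot is the ratio of the leading principal minors of orders $j$ and $j-1$. Put $\bar d(Y)=\mathbb E_Q\,d(Y,Q)$, where $Q$ is Haar distributed.

We use Harish-Chandra's symmetry of spherical functions [21, Chapter IV, Theorem 4.3]. For positive definite real matrices, it states that $\mathbb E_Q\exp\langle s,d(Y,Q)\rangle$ is a symmetric function of the numbers $s_j-j/2$. Write $\iota=(1,\dots,n)$. Comparing with $s=0$, we obtain, for every permutation $\pi$ of $\iota$,
$$\mathbb E_Q\exp\big(\tfrac12\langle\iota-\pi,d(Y,Q)\rangle\big)=1. \tag{A.1}$$

**Step 1: mean pivots and eigenvalues.** The $j$th pivot is the squared distance of the $j$th column of $Y^{1/2}Q$ from the span of the preceding columns. The columns are exchangeable, so $\bar d_j(Y)$ is nonincreasing in $j$.

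Let $\upsilon_1\ge\dots\ge\upsilon_n$ be the logarithms of the eigenvalues of $Y$. Clearly $\upsilon_n\le\bar d_j(Y)\le\upsilon_1$. For $i\ge1$, we claim that
$$\upsilon_{j+i}-\ln(n/i)\le\bar d_j(Y)\le\upsilon_{j-i}+\ln(n/i), \tag{A.2}$$
where each inequality is asserted when its indices lie in $\{1,\dots,n\}$.

Let $X$ be a standard Gaussian $n\times n$ matrix. By its QR factorization, the $j$th pivot of $X^\top YX$ is $e^{d_j(Y,Q)}$ times a chi-square variable with $n-j+1$ degrees of freedom. The expected logarithm of this variable is at most $\ln n$.

The same pivot equals $X_j^\top Y^{1/2}\Pi Y^{1/2}X_j$, where $X_j$ is the $j$th column and $\Pi$ is an independent orthogonal projection of corank $j-1$. By interlacing, $Y^{1/2}\Pi Y^{1/2}$ has at least $i+1$ eigenvalues of size at least $e^{\upsilon_{j+i}}$. A chi-square variable with $i+1$ degrees of freedom has expected logarithm at least $\ln i$. This proves the first inequality in (A.2). The second follows from $\bar d_j(Y)=-\bar d_{n+1-j}(Y^{-1})$.

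Fix $i=\lceil n/\Lambda\rceil$. Then $i\Lambda/n\le2$ and $\ln(n/i)\le\ln\Lambda$. In particular, the vector $\delta=\bar d(\Delta)-\alpha$ satisfies $\|\delta\|_\infty\le\ln\Lambda+2$.

**Step 2: an exponential moment.** Take $Y=\Delta^{1/2}U^\top PU\Delta^{1/2}$, which has the same eigenvalues as $PM_0$. Write $\bar d=\bar d(Y)$. The QR factorization $\Delta^{1/2}Q=Q'R$ gives
$$d(Y,Q)=d(\Delta,Q)+d(P,UQ').$$
For fixed $Q$, the matrix $UQ'$ is Haar distributed. By Jensen's inequality in $Q$ and (A.1),
$$\mathbb E_U\exp\big(\tfrac12\langle\iota-\pi,\bar d-\alpha-\delta\rangle\big)\le1.$$
Define $Z=\max_\pi\frac12\langle\iota-\pi,\bar d-\alpha-\delta\rangle$. Then $Z\ge0$ and $\mathbb Ee^Z\le n!$.

**Step 3: a monotone projection.** Let $\nu$ be the Euclidean projection of $\bar d-\alpha$ onto the cone of nonincreasing vectors. Put $\zeta=\bar d-\alpha-\nu$ and $D_j=\zeta_1+\dots+\zeta_j$. The optimality conditions give
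$$\langle\zeta,\nu\rangle=0,\qquad D_j\le0,\qquad D_0=D_n=0,\qquad D_j(\nu_j-\nu_{j+1})=0.$$
If $D_j<0$, then $\nu_j=\nu_{j+1}$, and the monotonicity of $\bar d$ gives $\zeta_{j+1}-\zeta_j\le\Lambda/n$. If $D_j=0$, then $\zeta_{j+1}-\zeta_j=D_{j+1}+D_{j-1}\le0$.

Hence $\iota-(n/\Lambda)\zeta$ is nondecreasing. Its partial sums are at least those of $\iota$, with equality at $n$. It is thus majorized by $\iota$, and so it is a convex combination of permutations of $\iota$. It follows that
$$Z\ge\frac n{2\Lambda}\langle\zeta,\zeta+\nu-\delta\rangle\ge\frac n{2\Lambda}\big(\|\zeta\|^2-\|\zeta\|\|\delta\|\big).$$
Therefore $\|\zeta\|\le\sqrt{2\Lambda Z/n}+\|\delta\|$.

**Step 4: the map $\chi$.** Consecutive points $\alpha_j+\nu_j$ are at least $\Lambda/n$ apart. There is thus an admissible $\chi$ with $\chi(\alpha_j+\nu_j)=\alpha_j$ for all $j$. The entries of $\xi(P,M)$ and $\xi(P,M_0)$ differ by at most $2$. By (A.2),
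$$-(\zeta_{j+i})_--\ln\Lambda-4\ \le\ \chi(\xi_j)-\alpha_j\ \le\ (\zeta_{j-i})_++\ln\Lambda+4.$$
Here entries of $\zeta$ with out-of-range indices are zero. In those cases, the corresponding inequality follows from $0\le\chi\le\Lambda$. Since $\|\zeta_+\|^2+\|\zeta_-\|^2=\|\zeta\|^2$, we obtain
$$\|\chi(\xi)-\alpha\|\le\|\zeta\|+\sqrt n(\ln\Lambda+4).$$
Step 3 completes the proof. ∎

## Appendix B. Proof of Lemma 3.2

Given $U$, the matrix $P^{1/2}MP^{1/2}$ has the normalized law $\omega$ on a ball $\mathbb B(Y_0,1)$. Put $w=1/\Lambda\le1/4$, and partition $\mathbb R^n$ into cubes of side $w$. Fix a cube $\mathcal C$ and a point $\xi\in\mathcal C$ with distinct entries. For each pair $i<j$, compare
$$\ln\sinh\frac{|\xi_i-\xi_j|}2+\ln^+\frac1{|\xi_i-\xi_j|} \tag{B.1}$$
with the mean of $\ln\sinh(|\xi_i'-\xi_j'|/2)$ over $\xi'\in\mathcal C$.

If $|\xi_i-\xi_j|>2$, this distance exceeds $1$ throughout the cube, and (B.1) exceeds the mean by at most $4w$. Otherwise, (B.1) is at most $C$ and the mean is at least $\ln w-C$. Summing over pairs and applying Jensen's inequality gives
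$$J(\xi)\,e^{\mathcal E(\xi)-C_0N_2(\xi)\ln\Lambda}\le e^{2wn^2}\frac1{|\mathcal C|}\int_{\mathcal C}J(\xi')\,d\xi'.$$

Fix the eigenvector matrix $Q$. If one point of a cube represents a matrix in $\mathbb B(Y_0,1)$, then all its points represent matrices in $\mathbb B(Y_0,1+w)$. Integrate the last inequality over these cubes and then over $Q$. By (2.2), the required expectation is at most
$$e^{2wn^2}\,V(1+w)/V(1)\le e^{Cn^2/\Lambda}.\qquad∎$$

## Appendix C. Proof of Lemma 3.5

Suppose that, along a subsequence, the degree satisfies $t\le e^{\theta\tau}\ln(1/\epsilon)$ for a fixed $\theta\in(0,1)$. Fix $\eta\in(0,1/4)$ so small that
$$\frac1{\theta+\eta}>2\eta+\frac1{\sqrt{1-2\eta}}. \tag{C.1}$$
Implicit constants below may depend on $\eta$. Let $\chi$ attain the minimum defining $\mathcal D(\xi)$. Write $p(\lambda)=\prod_z(1-\lambda/z)$, where $z$ runs over the complex roots with multiplicity. Put $\rho_z=\ln|z|$ and $s_z=\chi(\rho_z)$.

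**Step 1: a test function.** Let $\phi(s)=s_++\eta e^{-|s|}$. This function is convex, and its distributional second derivative has an atom of mass $1-2\eta$ at $0$. Its right derivative satisfies
$$\eta\min\{1,e^s\}\le\phi'(s)\le\min\{1,e^s\}. \tag{C.2}$$
Define
$$u(s)=\ln\frac1\epsilon+\sum_z\phi(s-s_z),\qquad v=\frac{u'}u,\qquad \psi(s)=\int_s^\Lambda e^{-\eta(r-s)/\sigma}\frac{u(s)}{u(r)}\,dr.$$
On $[0,\Lambda]$, we have $0\le\psi\le\sigma/\eta$ and $\psi(\Lambda)=0$. Almost everywhere, $\psi'-v\psi=\eta\psi/\sigma-1\in[-1,0]$. In particular, $\psi'\ge-1$.

As measures, $dv+v^2ds=u''/u$. Multiply by $\psi^2$ and integrate by parts on $[0,\Lambda]$. The boundary term is $-\psi(0)^2v(0^-)\le0$. Thus
$$(1-2\eta)\sum_z\frac{\psi(s_z)^2}{u(s_z)}+\int_0^\Lambda(\psi')^2\le\int_0^\Lambda(\psi'-v\psi)^2\le\Lambda. \tag{C.3}$$

Let $\Gamma=\ln(u(\Lambda)/u(0))$. The assumed bound on the degree gives
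$$\Gamma\le\ln\big(1+(\Lambda+1)e^{\theta\tau}\big)\le(\theta+o(1))\Lambda/\sigma.$$
Since $u$ is increasing, $\int_0^{\Lambda-r}\ln\frac{u(s+r)}{u(s)}\,ds\le\Gamma r$. Jensen's inequality yields
$$\frac1\Lambda\int_0^\Lambda\psi\ge\int_0^\Lambda\Big(1-\frac r\Lambda\Big)\exp\Big(-\frac{\eta r}\sigma-\frac{\Gamma r}{\Lambda-r}\Big)dr\ge(1-o(1))\frac\sigma{\theta+\eta}. \tag{C.4}$$
For the last inequality, substitute $r=\sigma r'$ and use Fatou's lemma and $\sigma/\Lambda\to0$. We now bound the same average from above.

**Step 2: passing to the eigenvalues.** Partition $\mathbb R$ into cells $I=[l_I,l_I+h)$ of length $h=\eta^{-2}$. By averaging over shifts of the partition, we may assume that at most $2\eta^2n$ entries of $\xi$ lie within distance $1$ of a cell boundary. Call the other entries *retained*.

Let $n_I$ be the number of retained entries in $I$, and let $m_I$ be the number of roots with $\rho_z\in I$. Put $s_I=\chi(l_I)$ and $u_I=u(s_I)$. By Lemma 3.3,
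$$\sum_In_I^2\le n+2N_h(\xi)=o(\beta n^2). \tag{C.5}$$

For every $j$, let $\hat s_j=s_I$, where $\xi_j\in I$. These numbers are nonincreasing, and $|\hat s_j-\chi(\xi_j)|\le h$. Let $H$ be their empirical distribution function, with quantile function $H^{-1}$. Then
$$\int_0^\Lambda\Big(H(s)-\frac s\Lambda\Big)^2ds=\frac1\Lambda\int_0^1\big(H^{-1}(r)-\Lambda r\big)^2dr\le\frac{2\mathcal D}{n^2}+o(\beta).$$
The identity follows by integrating $(r-s/\Lambda)^2\,d(r-s/\Lambda)$ along the completed graph $r=H(s)$. The inequality uses $h+\Lambda/n=o(\sigma)$ and $\mathcal D=O(\beta n^2)$. Integration by parts and the Cauchy–Schwarz inequality give
$$\frac1\Lambda\int_0^\Lambda\psi\le\frac1n\sum_j\psi(\hat s_j)+\Big(\frac{2\mathcal D}{n^2}+o(\beta)\Big)^{1/2}\Big(\int_0^\Lambda(\psi')^2\Big)^{1/2}. \tag{C.6}$$

Call a cell *slow* if $n_I\ge1$ and $v(s_I)\le\sigma^{-1/2}$. If $v(s_I)>\sigma^{-1/2}$, convexity gives $u(s_I+r)/u_I\ge1+r\sigma^{-1/2}\ge2r^{1/2}\sigma^{-1/4}$. In that case $\psi(s_I)=O(\sigma^{3/4})$. With $\psi_I=(\psi(s_I)-h)_+$, we conclude that
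$$\frac1n\sum_j\psi(\hat s_j)\le\frac1n\sum_{I\text{ slow}}n_I\psi_I+2\eta\sigma+o(\sigma). \tag{C.7}$$
The term $2\eta\sigma$ accounts for the entries that were not retained.

**Step 3: clustering in a slow cell.** Fix a slow cell $I$. By (C.2),
$$\sum_ze^{-|s_I-s_z|}\le u'(s_I)/\eta=o(u_I),$$
uniformly over slow cells. Let $\xi_j\in I$ be retained. For a root with $\rho_z<l_I$,
$$\ln|1-e^{\xi_j}/z|\ge\ln(e^{\xi_j-\rho_z}-1)\ge l_I-\rho_z\ge s_I-s_z.$$
For a root with $\rho_z\ge l_I+h$,
$$\ln|1-e^{\xi_j}/z|\ge-2e^{\xi_j-\rho_z}\ge-2e^he^{-|s_I-s_z|}.$$
Together with $|p(e^{\xi_j})|\le\epsilon$ and the definition of $u_I$, these inequalities imply
$$\prod_{\rho_z\in I}|1-e^{\xi_j}/z|\le e^{-(1-o(1))u_I}.$$
In particular, $m_I\ge1$.

Put $w_j=e^{\xi_j-l_I-h}\in[e^{-h},1]$, and define the monic polynomial $p_I(w)=\prod_{\rho_z\in I}(w-ze^{-l_I-h})$. Its roots have modulus at most $1$, so $|p_I(w_j)|\le e^{-(1-o(1))u_I}$.

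Evaluate the Vandermonde determinant of the retained points $w_j$ in the monic basis
$$w^{\,r\bmod m_I}\,p_I(w)^{\lfloor r/m_I\rfloor},\qquad 0\le r<n_I.$$
Since $\sum_{r<n_I}\lfloor r/m_I\rfloor\ge n_I^2/(2m_I)-n_I$, this gives
$$\prod_{i<j}|w_i-w_j|\le n_I!\,\exp\Big(-(1-o(1))\,u_I\Big(\frac{n_I^2}{2m_I}-n_I\Big)\Big).$$
On the other hand, $|w_i-w_j|\ge e^{-h}\min\{1,|\xi_i-\xi_j|\}$. Take logarithms and sum over slow cells. Using $\ln n_I!\le n_I^2$, we find
$$\sum_{I\text{ slow}}\frac{u_In_I^2}{m_I}\le(2+o(1))\mathcal E+O\Big(\sum_In_I^2\Big)+2n\,u(\Lambda)=2\mathcal E+o(\beta n^2). \tag{C.8}$$
The last step uses (C.5) and $u(\Lambda)\le(1+(\Lambda+1)e^{\theta\tau})\ln(1/\epsilon)=o(\beta n)$, which follows from (1.3).

**Step 4: conclusion.** If $\rho_z$ belongs to a slow cell $I$, then $s_I\le s_z\le s_I+h$. Hence $\psi(s_z)\ge\psi_I$. By (C.2), $u'\le\eta^{-1}e^hu'(s_I)$ on $[s_I,s_I+h]$, so $u(s_z)\le(1+o(1))u_I$. Therefore
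$$\sum_{I\text{ slow}}\frac{m_I\psi_I^2}{u_I}\le(1+o(1))\sum_z\frac{\psi(s_z)^2}{u(s_z)}.$$
By the Cauchy–Schwarz inequality and (C.8),
$$\frac1n\sum_{I\text{ slow}}n_I\psi_I\le\Big(\frac{2\mathcal E}{n^2}+o(\beta)\Big)^{1/2}\Big(\sum_z\frac{\psi(s_z)^2}{u(s_z)}\Big)^{1/2}.$$
Insert this into (C.7) and (C.6). One more application of the Cauchy–Schwarz inequality, with (3.2) and (C.3), gives
$$\frac1\Lambda\int_0^\Lambda\psi\le2\eta\sigma+\sqrt{\frac{2\beta\Lambda}{1-2\eta}}+o(\sigma)=\Big(2\eta+\frac1{\sqrt{1-2\eta}}+o(1)\Big)\sigma.$$
By (C.1), this contradicts (C.4). ∎

## Appendix D. Proof of Theorem 4.5

Let $\mathcal J$ be a $2n\times2n$ matrix with singular values in $[1,K^4]$. Apply Theorem 4.2 to $\mathcal J^\top\mathcal J$, in dimension $2n$, with $\kappa=K^8$ and $\beta=B\ln2/4$. Its assumptions hold. For any $r$ and any $\delta\le1/2$, PCG on the normal equations then finds $v$ with $\|\mathcal Jv-r\|\le\delta\|r\|$ using
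$$\exp\big(O(\sqrt{\ln K/B})\big)\ln(1/\delta) \tag{D.1}$$
products with $\mathcal J$ and $\mathcal J^\top$. Since $B\le1$, fixed powers of $\ln K$ are absorbed by the exponential.

**Part 1.** Take $\mathcal J=\nabla^2F$ and $r=-\nabla F(0)$. The symmetric part of $\mathrm{diag}(I,-I)\mathcal J$ is at least $I$, and $\|\mathcal J\|\le K^2+K$. Thus the singular values lie in $[1,K^4]$. Products are available as $\mathcal Jv=\nabla F(v)-\nabla F(0)$. Use (D.1) with $\delta=\epsilon/K^4$.

**Part 2.** Define
$$h(z)=f(x)+g(y)-\tfrac12\|z\|^2,\qquad \mathcal Az=(Ay,-A^\top x),\qquad L=\max\{\kappa_x,\kappa_y\}.$$
Then $h$ is convex and $L$-smooth, $\mathcal A$ is skew-symmetric, and $\nabla h(z^*)+(I+\mathcal A)z^*=0$. Both $\nabla h(z)$ and $\mathcal Az$ can be recovered from the gradients of $F$ at $(x,0)$, $(0,y)$ and $(0,0)$.

We use an accelerated splitting in the spirit of [22], treating the skew term implicitly. Put $\gamma=2\sqrt L$ and $\theta=1/(\gamma+1)$. Start from $u=v=0$. In each iteration, set $w=(1-\theta)u+\theta v$ and find $v^+$ such that
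$$\rho:=\nabla h(w)+(I+\mathcal A)v^++\gamma(v^+-v)\qquad\text{satisfies}\qquad\|\rho\|\le\|v^+-v\|. \tag{D.2}$$
Then set $u^+=(1-\theta)u+\theta v^+$.

Condition (D.2) asks for an approximate solution of a linear system in $v^+-v$, with matrix $\mathcal J=(1+\gamma)I+\mathcal A$. This matrix depends only on $A$ and the class parameters, and its singular values lie in $[1,1+3K]$. A relative residual of $1/(1+\|\mathcal J\|)$ implies (D.2). By (D.1), each iteration costs $\exp(O(\sqrt{\ln K/B}))$ gradients.

Let $\tilde h(z)=h(z)-h(z^*)-\langle\nabla h(z^*),z-z^*\rangle\ge0$. Smoothness and convexity give
$$\tilde h(u^+)\le(1-\theta)\tilde h(u)+\theta\langle\nabla\tilde h(w),v^+-z^*\rangle+\frac{L\theta^2}2\|v^+-v\|^2.$$
Also, $\nabla\tilde h(w)=\rho-(I+\mathcal A)(v^+-z^*)-\gamma(v^+-v)$. Skew-symmetry and (D.2) imply
$$\langle\nabla\tilde h(w),v^+-z^*\rangle\le\frac\gamma2\|v-z^*\|^2-\frac{\gamma+1}2\|v^+-z^*\|^2-\frac{\gamma-1}2\|v^+-v\|^2.$$
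Since $\gamma\ge1+L\theta$, the potential $\tilde h(u)+\frac12\|v-z^*\|^2$ is multiplied by at most $1-\theta$ in each iteration. Its initial value is at most $(L+1)\|z^*\|^2/2$. Thus $v$ is $\epsilon$-accurate after $O(\sqrt L\ln(L/\epsilon))$ iterations. The factor $\ln L$ is absorbed by $\Xi$. ∎

## Appendix E. Proof of Lemma 5.1

Append the product $W\hat y$ to the run. At any time, let $\mathcal X$ be the span of the vectors submitted to $W$ and the answers received from $W^\top$. The restriction of $W$ to $\mathcal X$ is known, and $\dim\mathcal X\le n/(8k)$. Given the history, $W$ is a uniform isometry from $\mathcal X^\perp$ onto $(W\mathcal X)^\perp$.

Since $\langle p,(I-qW)p\rangle>0$ for $p\ne0$, the subspaces $\mathcal X^\perp$ and $(I-qW)\mathcal X$ are complementary. Let $R$ be the projection onto the first along the second. We follow the residual $r=Rr_0$.

If $v\perp W\mathcal X$, write $Rv=v-(I-qW)p$ with $p\in\mathcal X$. Taking norms in $Rv+p=v+qWp$ gives
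$$\|Rv\|^2=\|v\|^2-(1-q^2)\|p\|^2.$$
So $R$ is a contraction on $(W\mathcal X)^\perp$. It is the identity on $(\mathcal X+W\mathcal X)^\perp$. Consequently, there is a known orthogonal projection $\Pi$ of rank at most $n/(8k)$ such that
$$\|v\|^2-\|\Pi v\|^2\le\|Rv\|^2\le\|v\|^2\qquad\text{for all }v\perp W\mathcal X.$$

**The initial residual.** The nonzero singular values of a projection are at least $1$, and $R$ has rank at least $7n/8$. By concentration on the sphere, $\|r\|\ge1/2$ when $r_0$ is received, except with probability $Ce^{-cn}$.

**One product.** An informative product reveals unit vectors $u\perp\mathcal X$ and $v=Wu\perp W\mathcal X$. The new residual is
$$r'=r-s(u-qRv),\qquad s=\frac{\langle r,u\rangle}{1-q\langle Rv,u\rangle}.$$
Indeed, $u-qRv=R(I-qW)u$, and this choice of $s$ makes $r'$ orthogonal to $u$. Therefore
$$\|r'\|^2=\|r\|^2+2sq\langle r,Rv\rangle-s^2\big(1-q^2\|Rv\|^2\big).$$

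For a product with $W$, the vector $u$ is chosen and $v$ is uniform on the unit sphere of $(W\mathcal X)^\perp$. Here $\mathbb E\|\Pi v\|^2\le1/(4k)$. Except with probability $Ce^{-cn/k^2}$,
$$|\langle Rv,u\rangle|\le1/k,\qquad |\langle r,Rv\rangle|\le\|r\|/k,\qquad \|\Pi v\|^2\le1/k.$$
Then $|s|\le2\|r\|$. Since $1-q^2\le4/k$, we obtain $\|r'\|^2\ge(1-24/k)\|r\|^2$.

For a product with $W^\top$, the vector $v$ is chosen and $u$ is uniform on the unit sphere of $\mathcal X^\perp$. Except with probability $Ce^{-cn/k^2}$, we have $|\langle r,u\rangle|\le\|r\|/k$ and $|\langle Rv,u\rangle|\le1/k$. Then $|s|\le2\|r\|/k$, and the same bound on $\|r'\|$ holds.

**The final error.** Since $k\ge48$, after at most $t$ products we have $\|r\|\ge\frac12e^{-24t/k}$, except with the stated probability. At this time $\hat y\in\mathcal X$. Let $y_\perp$ be the orthogonal projection of $y^*$ onto $\mathcal X^\perp$. Then
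$$r=R(I-qW)y^*=y_\perp-qRWy_\perp.$$
It follows that $\|r\|\le2\|y_\perp\|\le2\|y^*-\hat y\|$. ∎
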